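# Minimax estimation of partial derivatives with sparse deep ReLU networks in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a deep network are not identifiable, so its partial derivatives with respect to the inputs are used to decide which variables matter. Wu and Li (2024) proved that these derivatives converge for $\ell_1$-constrained networks with a smooth activation, and argued that smoothness is necessary. We show that it is not, and we determine the optimal rate for the ReLU activation. For every fixed depth, arbitrary widths and dimension $d\ge\sqrt n$, the minimax squared $L^2$ error of the gradient is of exact order $(\log d/n)^{1/5}$. The design density is unknown and need not be smooth, and no boundary condition is imposed. The usual $\ell_1$-constrained least squares estimator is rate optimal for prediction, but its gradient is not: its worst-case error is of exact order $(\log d/n)^{1/6}$ when $d\ge n$ (when $d\ge n^3$ for two layers). Adding linear constraints on the residuals gives a single network that is optimal for both purposes. The exponent $1/5$ also holds, up to logarithms, for all networks of bounded path norm, and it is the critical exponent for variable selection.

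## 1 Introduction

Suppose that $n$ samples are drawn from the regression model $y=f_0(x)+\xi$, where the dimension $d$ of $x$ may far exceed $n$. If $f_0$ is linear, its coefficients show which variables matter, and the Lasso estimates them at a cost logarithmic in $d$ (Tibshirani, 1996; Raskutti, Wainwright and Yu, 2011). If $f_0$ is nonlinear, the partial derivatives take the place of the coefficients (Rosasco et al., 2013). Their minimax rates over smoothness classes are classical (Stone, 1982), but the exponents vanish as $d$ grows.

Networks with $\ell_1$-bounded weights form a nonlinear model that keeps the logarithmic dependence on $d$. From the aspect of prediction they are well understood (Bartlett, 1998; Neyshabur, Tomioka and Srebro, 2015; Golowich, Rakhlin and Shamir, 2018; Taheri, Xie and Lederer, 2021). In particular, the squared prediction error is of order $\sqrt{\log d/n}$ whatever the widths (Barron and Klusowski, 2019).

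Less is known about derivatives. Ding et al. (2024) and Xu and Yang (2026) estimate gradients by penalized networks with a differentiable activation, at rates whose exponents depend on the dimension. Li and Lu (2024) bound the derivative error of regularized shallow networks in terms of a deterministic noise level, with constants depending on $d$. Li and Yang (2026) give approximation rates in Sobolev norms for norm-constrained ReLU networks. Ding et al. (2026) show that ReLU least squares can suffer from the curse of dimensionality in another strong norm, the uniform norm.

The closest work is Wu and Li (2024). They proposed derivative estimation as a way around the unidentifiability of sparse deep networks. For the softplus activation, under a Neumann boundary condition, they bounded the squared gradient error of $\ell_1$-constrained least squares by $n^{-1/4}$ times logarithmic factors. Their proof needs bounded second derivatives, and their Remark 3.12 concludes that ReLU is unsuitable for the task. They left open the removal of the boundary condition, the attainable rate, and variable selection.

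In this study we answer these three questions for ReLU networks. Write $\tau=(\log d)/n$.

- The minimax squared error of the gradient is of order $\tau^{1/5}$, with no logarithmic gap (Theorems 3.9 and 3.10). If the widths are bounded and only $s$ variables are relevant, it is of order $\min\{(s\tau)^{1/3},\tau^{1/5}\}$.
- Constrained least squares estimates the gradient at the rate $\tau^{1/6}$ and no faster, even when only two variables are relevant (Theorem 3.5). Fitting a network for prediction and then differentiating it therefore loses a power of $n$.
- All variables whose squared partial derivative has mean above a constant times $\tau^{1/5}$ can be selected with no false discovery. The exponent cannot be improved (Theorem 3.12).

To the best of our knowledge, no rate of either kind, upper or lower, with logarithmic dependence on $d$ has been published for this problem.

**Notations.** We write $x=(x^{(1)},\dots,x^{(d)})$, and $x[j,t]$ is $x$ with its $j$-th coordinate replaced by $t$. For a matrix, $\|A\|_{1,1}$ is the sum of the absolute values of the entries. Expectation over $x$ is denoted by $P$ and the sample average by $P_n$. We put $\|u\|_{L^2}^2=P\|u\|_2^2$, $\langle u,v\rangle_n=P_n(uv)$ and $\|u\|_n^2=P_nu^2$. Throughout, $n,d\ge2$, the depth is $L\ge2$, and
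$$\tau=\frac{\log d}{n},\qquad \ell=\log(nd),\qquad \Gamma=L+\sqrt{2\log(2d)} .$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on the quantities $V,\varsigma,\kappa$ defined below.

## 2 Problem setup

This section describes the regression model, the network classes and the loss.

### 2.1 Nonparametric regression problems

The pairs $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$, where $y=f_0(x)+\xi$ and $x\in\mathcal X=[0,1]^d$. The following two assumptions are in force throughout.

**Assumption 2.1 (Sub-Gaussian noise).** $\mathbb E[e^{\lambda\xi}\mid x]\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$.

**Assumption 2.2 (Bounded conditional densities).** The input has a density. For each $j$, the conditional density of $x^{(j)}$ given the other coordinates lies in $[1/\kappa,\kappa]$ on $[0,1]$.

The coordinates may be dependent, and the joint density may be exponentially large or small in $d$. The condition $\max_j|\partial_j\log p_x|\le b_1$ of Wu and Li (2024) implies Assumption 2.2 with $\kappa=e^{b_1}$.

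Lower bounds are proved in the *standard model*, in which $x$ is uniform on $\mathcal X$ and $\xi\sim N(0,\varsigma^2)$ is independent of $x$, with $\varsigma>0$.

### 2.2 Sparse deep ReLU networks

Let $\sigma(t)=\max\{t,0\}$ and
$$f_\Theta(x)=\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_1x)\cdots).$$
The hidden widths are at least 3 and otherwise arbitrary. With this activation, the class and the estimator of Wu and Li (2024) are
$$\mathcal F_r=\Big\{f_\Theta:\sum_{l=1}^L\|\theta_l\|_{1,1}\le r\Big\},\qquad \hat f\in\operatorname*{arg\,min}_{f\in\mathcal F_r}\|y-f\|_n^2 .\tag{1}$$
Put $V=(r/L)^L$. By homogeneity and the inequality of arithmetic and geometric means,
$$\mathcal F_r=\Big\{f_\Theta:\prod_l\|\theta_l\|_{1,1}\le V\Big\}=\big\{Vf_\Theta:\|\theta_l\|_{1,1}\le1\text{ for all }l\big\}.$$
Let $\mathcal F_{r,s}$ be the set of members of $\mathcal F_r$ that depend on at most $s$ variables.

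A *path* runs from an input through one unit of each hidden layer to the output. Its weight is the product of the weights of its edges. Let $a_j^+$ and $a_j^-$ be the total absolute weights of the positive and the negative paths from input $j$. Put $a_j=a_j^++a_j^-$, and let $\pi(\Theta)=\sum_ja_j$ be the *path norm*.

We write $\mathcal B_V$ for the set of networks of depth $L$, of any widths, with $\pi(\Theta)\le V$. Then $\mathcal F_r\subset\mathcal B_V$ and $\mathcal B_V-\mathcal B_V\subset\mathcal B_{2V}$, and members of $\mathcal B_V$ are bounded by $V$ on $\mathcal X$.

### 2.3 Nonparametric estimation of partial derivatives

A ReLU network is piecewise linear, so its gradient exists almost everywhere. The loss of an estimate $f$ is $\|\nabla f-\nabla f_0\|_{L^2}^2$, and the importance of variable $j$ is $\|\partial_jf_0\|_{L^2}^2$.

The analysis uses a norm that takes a maximum along one coordinate and an average over the others:
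$$M_ju(x)=\max_{0\le t\le1}|u(x[j,t])|,\qquad \|u\|_*=\max_{j\le d}P(M_ju).$$

## 3 Main results

We first treat prediction, then the derivatives of least squares, then the minimax rate, and finally variable selection. All proofs are in the appendices.

### 3.1 Convergence of the model

The next two lemmas are variants of known bounds (Golowich, Rakhlin and Shamir, 2018; Barron and Klusowski, 2019). We prove them because the leading constant 1 in the first is needed later.

**Lemma 3.1 (Gaussian complexity).** *For $z_1,\dots,z_k\in\mathcal X$ and independent standard normal $\gamma_i$,*
$$\mathbb E\sup_{f\in\mathcal B_1}\Big|\sum_{i=1}^k\gamma_if(z_i)\Big|\le\mathbb E\max_j\Big|\sum_{i=1}^k\gamma_iz_i^{(j)}\Big|+(L-1)\sqrt k\le\Gamma\sqrt k .$$
*For independent $\varsigma$-sub-Gaussian $\gamma_i$, the left side is at most an absolute constant times $\varsigma\Gamma\sqrt k$.*

**Lemma 3.2 (Convergence of the model).** *Let $f_0\in\mathcal B_V$. If an estimator $\bar f\in\mathcal B_V$ satisfies $\|y-\bar f\|_n\le\|y-f_0\|_n$ with probability at least $1-1/n$, then $\mathbb E\|\bar f-f_0\|_{L^2}^2\le C\Gamma/\sqrt n$.*

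For fixed $L$ this is of order $\sqrt\tau$. When $d\ge n$, that is the minimax order already for linear functions with coefficients in an $\ell_1$-ball (Raskutti, Wainwright and Yu, 2011), and $\mathcal F_r$ contains such a ball.

### 3.2 Convergence of partial derivatives under least squares

The second derivatives of a ReLU network are unbounded, but their total mass along a line can be controlled. Given a continuous piecewise linear $v$ on $[0,1]$, extend it continuously by constants to $\mathbb R$. Let $T(v)$ be the sum of the absolute jumps of $v'$, including those at 0 and 1.

**Lemma 3.3 (Bounded variation of partial derivatives).** *For every $\Theta$, $x$ and $j$, the function $v(t)=f_\Theta(x[j,t])$ satisfies*
$$-a_j^-\le v'\le a_j^+\ \text{ almost everywhere},\qquad T(v)\le2a_j .$$

The underlying fact, that taking the positive part preserves bounded second variation, goes back to Savaré (1996). For shallow networks, the link between weight norms and second variation is due to Savarese et al. (2019).

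**Lemma 3.4 (Dimension-free interpolation).** *If $f,g\in\mathcal B_V$ and $u=f-g$, then*
$$\|\nabla u\|_{L^2}^2\le4\kappa V\|u\|_*,\qquad \|\nabla u\|_{L^2}^2\le8(\kappa V)^{4/3}\|u\|_{L^2}^{2/3}.$$

By the second inequality, any network of bounded path norm that predicts $f_0\in\mathcal B_V$ well also has an accurate gradient, however it was trained. For least squares the resulting rate is exact.

**Theorem 3.5 (Exact rate of least squares).**

*(i) For every $f_0\in\mathcal F_r$, the estimator (1) satisfies*
$$\mathbb E\|\nabla\hat f-\nabla f_0\|_{L^2}^2\le C\Big(\frac{L^2+\log d}{n}\Big)^{1/6}.$$

*(ii) Consider the standard model with $L,V,\varsigma$ fixed. Let $n\to\infty$ with $\log d=o(n)$. Assume $d\ge n$ if $L\ge3$, and $d\ge n^3$ if $L=2$. There is $f_0\in\mathcal F_{r,2}$, depending on $n$, such that with probability tending to one every solution of (1) satisfies*
$$\|\nabla\hat f-\nabla f_0\|_{L^2}^2\ge c\,\tau^{1/6}.$$

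The function in (ii) is a ridge of height and width $h$. Its squared norm is of order $h^3$, and the squared norm of its gradient is of order $h$. Representing the ridge uses a fixed fraction of the $\ell_1$ budget. Spending that fraction on the noise lowers the empirical risk by order $\sqrt\tau$. Least squares therefore gives up the ridge once $h^3$ is a small multiple of $\sqrt\tau$.

### 3.3 Minimax rate of partial derivatives

To prevent this, we require the residuals to have small sums over thin tubes whose positions are determined by other networks. A finite set $\mathcal G\subset\mathcal B_V$ is called an *$\alpha$-net* of a class $\mathcal F$ if every $f\in\mathcal F$ is within $\alpha$ of $\mathcal G$ in $\|\cdot\|_*$.

**Definition 3.6 (Residual constraints).** Given $\mathcal F\subset\mathcal B_V$ and a finite $\mathcal G\subset\mathcal B_V$, put
$$\Lambda=\Gamma^2+\log(4nd|\mathcal G|^2),\qquad K=\lceil(n/\Lambda)^{1/3}\rceil .$$
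Divide $[0,1]$ into $K$ equal intervals $I_k$ with midpoints $t_k$. For a function $v$ and a coordinate $j$, let $k(x)$ be the smallest $k$ maximizing $|v(x[j,t_k])|$. With $\operatorname{sign}0=1$, define
$$\varphi_{v,j}(x)=\operatorname{sign}\big(v(x[j,t_{k(x)}])\big)\,\mathbf 1\{x^{(j)}\in I_{k(x)}\}.$$
Let $\Phi=\{\varphi_{g-g',j}:g,g'\in\mathcal G,\ j\le d\}$ and
$$\mathcal C=\Big\{f\in\mathcal F:\ |\langle y-f,\varphi\rangle_n|\le\varsigma\|\varphi\|_n\sqrt{2\Lambda/n}\ \text{ for all }\varphi\in\Phi\Big\}.$$

Constraints on residual sums are used by Davies and Kovac (2001) and Candès and Tao (2007). Test functions built from pairs in a net are due to Yatracos (1985). The new points are the choice of the tubes and of the norm $\|\cdot\|_*$ that they control.

**Lemma 3.7 (Oracle inequality).** *Let $f_0\in\mathcal F$, and let $\mathcal G$ be a nonrandom $\alpha$-net of $\mathcal F$. With probability at least $1-1/n$, we have $f_0\in\mathcal C$ and*
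$$\sup_{f\in\mathcal C}\|\nabla f-\nabla f_0\|_{L^2}^2\le C\big(\alpha+(\Lambda/n)^{1/3}\big).$$

**Lemma 3.8 (Nets of sparse networks).** *The following nets can be constructed without knowing the design density.*

*(i) For each integer $1\le m\le n$, a $(2VL/\sqrt m)$-net of $\mathcal F_r$ with $\log|\mathcal G|\le3Lm\ell$.*

*(ii) If the widths are at most $w$, a $(V/n)$-net of $\mathcal F_{r,s}$ with $\log|\mathcal G|\le C_{w,L}\,s\ell$.*

*(iii) Given $\delta\in[1/n,1]$ and $n$ further independent inputs, a set $\mathcal G$ with $\log|\mathcal G|\le H:=C\Gamma^2\ell^2/\delta^2$ that is a $C(\delta+H/n)$-net of $\mathcal B_V$ with probability at least $1-1/n$.*

The further inputs in (iii) can be obtained by splitting the sample. We now state the two main theorems.

**Theorem 3.9 (Convergence of partial derivatives).** *Let the class $\mathcal F$ and the rate $\delta_n$ be one of the following.*

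*(i) $\mathcal F=\mathcal F_r$ and $\delta_n=(L^3\ell/n)^{1/5}$.*

*(ii) $\mathcal F=\mathcal F_{r,s}$ with widths at most $w$, and $\delta_n=(s\ell/n)^{1/3}$. Here $C$ also depends on $w$ and $L$.*

*(iii) $\mathcal F=\mathcal B_V$ and $\delta_n=(L^2\ell^3/n)^{1/5}$.*

*There is a net from Lemma 3.8 such that, for every $f_0\in\mathcal F$, with probability at least $1-2/n$,*
$$f_0\in\mathcal C\qquad\text{and}\qquad\sup_{f\in\mathcal C}\|\nabla f-\nabla f_0\|_{L^2}^2\le C\delta_n .$$
*In case (i), let $\tilde f$ minimize $\|y-f\|_n$ over $\mathcal C$, with $\tilde f=0$ if $\mathcal C$ is empty. Then*
$$\mathbb E\|\tilde f-f_0\|_{L^2}^2\le C\Big(\frac{L^2+\log d}{n}\Big)^{1/2},\qquad \mathbb E\|\nabla\tilde f-\nabla f_0\|_{L^2}^2\le C\Big(\frac{L^3\log(nd)}{n}\Big)^{1/5}.$$

**Theorem 3.10 (Minimax lower bound).** *In the standard model, let $n$ exceed an absolute constant, $\sqrt n\le d\le e^n$ and $3\le s\le d$. Then*
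$$\inf_{\hat G}\sup_{f_0\in\mathcal F_{r,s}}\mathbb E\|\hat G-\nabla f_0\|_{L^2}^2\ge c\min\{(s\tau)^{1/3},\tau^{1/5}\},$$
*where the infimum is over all vector fields $\hat G$ computed from the data.*

**Remark 3.11.** (i) When $d\ge\sqrt n$ we have $\ell\le3\log d$. For fixed depth, the two theorems therefore give
$$\inf_{\hat G}\sup_{f_0\in\mathcal F_r}\mathbb E\|\hat G-\nabla f_0\|_{L^2}^2\asymp\Big(\frac{\log d}{n}\Big)^{1/5}.$$
For bounded widths, Theorem 3.10 is sharp for every $s\ge3$. For $\mathcal B_V$, the two bounds differ by a factor $(\log d)^{2/5}$.

(ii) The exponent comes from hiding a ridge of width $h$ along a hyperplane that involves about $h^{-2}$ coordinates. Locating it requires about $h^{-2}\log d$ units of information, and the data supply $nh^3$. The two balance at $h=\tau^{1/5}$.

(iii) The rate $n^{-1/4}$ that Wu and Li (2024) obtain for softplus networks is unattainable for ReLU networks. Nonsmoothness thus has a statistical price, but it does not bring back the curse of dimensionality.

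### 3.4 Variable selection

Take $\mathcal C$ from Theorem 3.9(i), and select the variables that no member of $\mathcal C$ can do without:
$$\hat S=\{j:\text{every }f\in\mathcal C\text{ depends on }x^{(j)}\}.$$

**Theorem 3.12 (Selection threshold).**

*(i) Let $f_0\in\mathcal F_r$. With probability at least $1-2/n$, the set $\hat S$ contains no irrelevant variable, and it contains every $j$ with $\|\partial_jf_0\|_{L^2}^2>C(L^3\ell/n)^{1/5}$.*

*(ii) Consider the standard model with $L,V,\varsigma$ and $\eta\in(0,1)$ fixed. Let $n\to\infty$ with $d\ge\sqrt n$, and let the first hidden layer have at least $\lfloor1/\eta\rfloor+3$ units. Every selection rule $\tilde S$ satisfies*
$$\mathbb P_{f_0=0}(1\in\tilde S)+\sup_{f_0\in\mathcal F_r:\ \|\partial_1f_0\|_{L^2}^2\ge n^{-1/5-\eta}}\mathbb P_{f_0}(1\notin\tilde S)\ge1-o(1).$$

Part (i) needs no identifiability, Hessian or irrepresentable condition. Part (ii) shows that its exponent is sharp when $d$ is polynomial in $n$.

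## 4 Conclusion

The gradient of an $\ell_1$-constrained deep ReLU network can be estimated in high dimension, and the optimal rate is $(\log d/n)^{1/5}$. Least squares reaches only $(\log d/n)^{1/6}$. Residual constraints close the gap without harming the prediction rate.

Some questions remain. First, the set $\mathcal C$ has exponentially many constraints, so our results are statistical and we claim no efficient algorithm. Second, a logarithmic gap is left for the full path norm ball. Third, the exact exponent is not determined here for activations of intermediate smoothness, such as the squared ReLU.

## Appendix A: Proof of Section 3.1

In all appendices we divide $y$ by $V$ and so assume $V=1$. We use three standard facts about Gaussian processes; see Vershynin (2018) for the first and third.

- *Sudakov–Fernique inequality.* Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.
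- *Gaussian Poincaré inequality.* A $B$-Lipschitz function of a standard normal vector has variance at most $B^2$.
- *Talagrand's comparison inequality.* Replacing independent standard normal multipliers by independent $\varsigma$-sub-Gaussian ones increases the expected supremum of a linear process by at most an absolute constant times $\varsigma$.

**Proof of Lemma 3.1.** Let $\mathcal H_l$ be the symmetric class of networks of depth $l$ and path norm at most 1. Put $W_l=\sup_{f\in\mathcal H_l}\sum_i\gamma_if(z_i)$, so that $W_1=\max_j|\sum_i\gamma_iz_i^{(j)}|$.

By homogeneity, each member of $\mathcal H_{l+1}$ has the form $\sum_pc_p\sigma(f_p)$ with $\sum_p|c_p|\le1$ and $f_p\in\mathcal H_l$. Hence $W_{l+1}\le\max\{A_+,A_-\}$, where
$$A_\pm=\sup_{f\in\mathcal H_l}\ \pm\sum_i\gamma_i\sigma(f(z_i)).$$
The variables $A_\pm$ have the same law. Their mean is at most $\mathbb EW_l$ by Sudakov–Fernique, and their variance is at most $k$. Therefore
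$$\mathbb EW_{l+1}\le\mathbb EA_++\tfrac12\mathbb E|A_+-A_-|\le\mathbb EW_l+\sqrt k .$$
Iterate, and use $\mathbb EW_1\le\sqrt{2k\log(2d)}$. The last claim follows from Talagrand's comparison inequality. ∎

**Proof of Lemma 3.2.** On the stated event, $u=\bar f-f_0\in\mathcal B_2$ satisfies $\|u\|_n^2\le2\langle\xi,u\rangle_n$. So
$$\|u\|_{L^2}^2\le2\sup_{v\in\mathcal B_2}\langle\xi,v\rangle_n+\sup_{v\in\mathcal B_2}(P-P_n)v^2 .$$
The first term has mean at most $C\Gamma/\sqrt n$ by Lemma 3.1. So does the second, by symmetrization, the contraction inequality and Lemma 3.1 with random signs. The complementary event contributes at most $4/n$. ∎

## Appendix B: Proof of Section 3.2

**Proof of Lemma 3.3.** Along the line, every unit is a piecewise linear function of $t$. For such a function $z$, we have $(\sigma\circ z)'=\mathbf 1\{z>0\}z'$ except at finitely many points. Hence $v'$ is a sum over the paths from input $j$, each contributing either its weight or zero. This gives the first claim.

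For the second, we show that $T(\sigma\circ z)\le T(z)$. The jumps of the derivative of an extended function sum to zero, so $T$ is twice the total size of the negative jumps. Now compare $\sigma\circ z$ with $z$.

- Where $z>0$, their derivatives have the same jumps.
- Where $z<0$, the derivative of $\sigma\circ z$ has no jump.
- Where $z=0$, the function $\sigma\circ z$ has a minimum, so its jump is nonnegative.

Every negative jump for $\sigma\circ z$ is thus a jump for $z$, which proves the inequality.

Finally, $T$ is a seminorm. It equals 2 for input $j$ and 0 for the other inputs. Induction over the layers gives $T(v)\le2a_j$. ∎

**Proof of Lemma 3.4.** Let $A_j$ be the sum of the numbers $a_j$ for $f$ and for $g$, so that $\sum_jA_j\le2$. Fix $x$ and a coordinate $j$ with $A_j>0$. Put $v(t)=u(x[j,t])$ and $\omega=(\max v-\min v)/2$.

Let $J(t)$ be the jump of $v'$ at $t$. Integration by parts gives $\int_0^1v'^2=-\sum_tv(t)J(t)$. Since $\sum_tJ(t)=0$, we may subtract the midrange from $v$ in this sum. Thus $\int_0^1v'^2\le T(v)\omega\le2A_j\omega$, and Assumption 2.2 gives
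$$\|\partial_ju\|_{L^2}^2\le2\kappa A_j\,P\omega .\tag{2}$$
As $\omega\le M_ju$, summing over $j$ proves the first inequality.

Next, $v$ is $A_j$-Lipschitz, so $\omega/A_j\le1/2$. There is a point where $|v|\ge\omega$, and an interval of length $\omega/A_j$ on one side of it lies in $[0,1]$. Hence $\int_0^1v^2\ge\omega^3/(3A_j)$. Jensen's inequality and Assumption 2.2 give
$$P\omega\le\big(3A_j\kappa\|u\|_{L^2}^2\big)^{1/3}.$$
Insert this in (2), and use $\sum_jA_j^{4/3}\le2^{4/3}$ and $2\cdot3^{1/3}\cdot2^{4/3}<8$. ∎

**Proof of Theorem 3.5.** Part (i) follows from Lemmas 3.2 and 3.4 and Jensen's inequality.

For part (ii), put $\beta=\varsigma\sqrt{\tau/6}$, and note that $n^{-1/2}=o(\beta)$. Since $\log d=o(n)$, Hoeffding's inequality gives, uniformly in $j\ne j'$,
$$\|x^{(j)}-\tfrac12\|_n^2=\tfrac1{12}+o_P(1),\qquad\|x^{(j)}-x^{(j')}\|_n^2=\tfrac16+o_P(1).\tag{3}$$
Set $(\rho,\lambda)=(0.12,\,0.7)$ if $L\ge3$, and $(\rho,\lambda)=(1/24,\,0.91)$ if $L=2$.

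*Step 1: the target.* Let $h=(0.005\beta)^{1/3}$, $z=x^{(1)}-x^{(2)}$ and $f_0=\rho\,\sigma(hx^{(2)}-|z|)$. There are two representations,
$$\sigma(hx^{(2)}-|z|)=\sigma(z+hx^{(2)})-2\sigma(z)+\sigma(z-hx^{(2)})\tag{4}$$
and
$$\sigma(hx^{(2)}-|z|)=\sigma\big(\sqrt h\,\sigma(\sqrt h\,x^{(2)})-\sigma(z)-\sigma(-z)\big).$$
The first has depth 2 and norm product $6\cdot4$. The second has depth 3 and norm product $(4+\sqrt h)(2+\sqrt h)\to8$. A nonnegative function passes unchanged through further layers with a single weight 1. So $f_0\in\mathcal F_{r,2}$ for large $n$.

We have $|f_0|\le\rho h$, the support of $f_0$ has measure at most $h$, and $nh\to\infty$. Hence, with probability tending to one,
$$\|f_0\|_n^2\le h^3=0.005\beta .\tag{5}$$

*Step 2: the noise that a network can fit.* Let $W=\sup_{f\in\mathcal B_1}\langle\xi,f\rangle_n$. Given the inputs, its variance is at most $\varsigma^2/n$. By Lemma 3.1, its conditional mean is at most
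$$\varsigma\max_j\|x^{(j)}-\tfrac12\|_n\sqrt{2\log(2d)/n}+\varsigma L/\sqrt n .$$
By (3), $W\le(1+o_P(1))\beta$. So, simultaneously for all $\Theta$,
$$\langle\xi,f_\Theta\rangle_n\le\pi(\Theta)(1+o_P(1))\beta .\tag{6}$$

*Step 3: a competitor that fits only noise.* Let $m=\lceil\tau^{-0.51}\rceil$ and $\epsilon=\tau^{0.252}$. Then
$$m\tau\to0,\qquad\epsilon\sqrt m\to\infty,\qquad\epsilon^2+1/m=o(\beta).$$
Take $2m$ disjoint blocks of $q=\lfloor d/(2m)\rfloor$ coordinates. For a choice $J=(j_1,\dots,j_{2m})$ of one coordinate per block, put
$$z_J(x)=\frac1{2m}\Big(\sum_{k\le m}x^{(j_k)}-(1-2\epsilon)\sum_{k>m}x^{(j_k)}\Big).$$
Let $\hat J$ maximize $\langle\xi,z_J\rangle_n$, and let $g=\sigma(z_{\hat J})$. Then $g\in\mathcal F_r$.

The maximization separates over the blocks. Within each block, use (3) and Sudakov–Fernique to compare with $q$ independent normal variables of variance $(1-o_P(1))\varsigma^2/(12n)$. This shows that the conditional mean of $\langle\xi,z_{\hat J}\rangle_n$ is at least $(1-o_P(1))\varsigma\sqrt{\log q/(6n)}$. Its conditional variance is at most $\varsigma^2/n$.

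Since $m\le2n^{0.51}$, the ratio $\log q/\log d$ is at least $0.49-o(1)$ when $d\ge n$, and at least $0.83-o(1)$ when $d\ge n^3$. Therefore
$$\langle\xi,z_{\hat J}\rangle_n\ge(\lambda-o_P(1))\beta .$$

To pass from $z_{\hat J}$ to $g$, put
$$U_J=\sqrt m\,(z_J-\epsilon/2),\qquad U_J'=\sqrt m\,\sigma(-z_J)=\sigma(-U_J-\epsilon\sqrt m/2).$$
For fixed $J$, the variable $U_J$ is centered, and Hoeffding's inequality gives $\mathbb P(|U_J|>t)\le2e^{-4t^2}$. So $\mathbb Ee^{U_J^2}\le2$ and $\mathbb Ee^{U_J'^2}=1+o(1)$, uniformly in $J$. There are at most $d^{2m}=e^{o(n)}$ choices of $J$. The exponential Markov inequality and a union bound give
$$\max_J\|U_J\|_n=O_P(1),\qquad\max_J\|U_J'\|_n=o_P(1).$$
The first bound yields $\|g\|_n^2=O_P(\epsilon^2+1/m)$. The second, with the Gaussian maximal inequality conditionally on the inputs, yields
$$\max_J|\langle\xi,\sigma(-z_J)\rangle_n|=o_P(m^{-1/2})\sqrt{m\tau}=o_P(\beta).$$
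Since $g=z_{\hat J}+\sigma(-z_{\hat J})$, we obtain
$$\langle\xi,g\rangle_n\ge(\lambda-o_P(1))\beta,\qquad\|g\|_n^2=o_P(\beta).\tag{7}$$

*Step 4: least squares has a large path norm.* Write a solution of (1) as $\hat f=f_\Theta$ with all $\|\theta_l\|_{1,1}\le1$. Expanding $\|y-\hat f\|_n^2\le\|y-g\|_n^2$ gives
$$\langle\xi,\hat f\rangle_n\ge\langle\xi,g\rangle_n-\tfrac12\|g-f_0\|_n^2\ge\langle\xi,g\rangle_n-\|g\|_n^2-\|f_0\|_n^2 .$$
By (5), (6) and (7), with probability tending to one every solution has
$$\pi(\Theta)\ge\lambda-0.01 .\tag{8}$$

*Step 5: a large path norm limits slopes of opposite signs.* We claim that if all $\|\theta_l\|_{1,1}\le1$, then
$$\sum_j\sqrt{2a_j^+a_j^-}\le1-\pi(\Theta).\tag{9}$$
Consider all sequences formed by one edge from each layer. Give each sequence the product of the absolute weights of its edges. The total weight is at most 1, and the sequences that are paths have weight $\pi(\Theta)$. Let $q_j$ be the weight of the other sequences whose first edge starts at input $j$. Then $\sum_jq_j\le1-\pi(\Theta)$.

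Take an ordered pair of paths from input $j$ with opposite signs. They use different units in some hidden layer. At the first such layer, exchange their remaining edges. This produces two sequences starting at input $j$, each disconnected at that layer and nowhere else. The map preserves the product of the two weights. It is injective, since the layer can be read from the image and the exchange undone. Hence $2a_j^+a_j^-\le q_j^2$, which proves (9).

*Step 6: conclusion.* By (8) and (9), one of the four numbers $a_1^\pm,a_2^\pm$ is at most
$$\frac{1.01-\lambda}{2\sqrt2}\le\rho-0.006 .$$
The sets $\{0<z<hx^{(2)}\}$ and $\{0<-z<hx^{(2)}\}$ both have measure at least $h/4$. For $j=1,2$, the derivative $\partial_jf_0$ is at least $\rho(1-h)$ on one of them and at most $-\rho(1-h)$ on the other. By Lemma 3.3, $-a_j^-\le\partial_j\hat f\le a_j^+$. So, for large $n$, some $j\in\{1,2\}$ has $|\partial_j\hat f-\partial_jf_0|\ge0.005$ on one of the two sets. Hence
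$$\|\nabla\hat f-\nabla f_0\|_{L^2}^2\ge(0.005)^2h/4\ge c\tau^{1/6}.\qquad∎$$

## Appendix C: Proof of Section 3.3

**Proof of Lemma 3.7.** Put $b=(\Lambda/n)^{1/3}$. Given the inputs, $f_0$ violates any one constraint with probability at most $2e^{-\Lambda}$, by Assumption 2.1. Also $|\Phi|\le d|\mathcal G|^2$. If $b>1$ nothing more is needed, because the gradient error never exceeds 4. So let $b\le1$, which gives $1/b\le K\le2/b$.

*Step 1: properties of the tubes.* Let $v=g-g'$ with $g,g'\in\mathcal G$, and let $\varphi=\varphi_{v,j}$. The index $k(x)$ does not depend on $x^{(j)}$. Given the other coordinates, the event $\{\varphi\ne0\}$ therefore has probability between $1/(\kappa K)$ and $\kappa/K$.

The function $v$ is 2-Lipschitz in $x^{(j)}$, and each point of $[0,1]$ is within $1/(2K)$ of the midpoint of its interval. So $v\varphi\ge M_jv-2/K$ on $\{\varphi\ne0\}$. It follows that, for every continuous $e$,
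$$K\,P(v\varphi)\ge\frac1\kappa P(M_jv)-\frac{2\kappa}K,\qquad K|P(e\varphi)|\le\kappa\|e\|_*,\qquad P\varphi^2\le\kappa b .\tag{10}$$

*Step 2: concentration.* Fix $\varphi\in\Phi$. By Bernstein's inequality, with probability at least $1-e^{-\Lambda}$,
$$P_n\varphi^2\le2P\varphi^2+2\Lambda/n\le4\kappa b .\tag{11}$$
Let $Z=\sup_{u\in\mathcal B_2}|(P_n-P)(u\varphi)|$. Symmetrize, and apply Lemma 3.1 only to the sample points where $\varphi\ne0$. This gives
$$\mathbb EZ\le\frac{C\Gamma}n\,\mathbb E\sqrt{nP_n\varphi^2}\le C\sqrt{b\Lambda/n}=Cb^2 .$$

We use the following consequence of the inequality of Bousquet (2002). For a separable class of functions bounded by $B$ with variances at most $\nu$, the supremum $Z$ of the absolute empirical deviations satisfies
$$Z\le2\mathbb EZ+\sqrt{2\nu t/n}+3Bt/n$$
with probability at least $1-e^{-t}$. Taking $B=2$, $\nu=4\kappa b$ and $t=\Lambda$ gives
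$$Z\le Cb^2.\tag{12}$$
By a union bound, with probability at least $1-4|\Phi|e^{-\Lambda}\ge1-1/n$, we have $f_0\in\mathcal C$, and (11) and (12) hold for every $\varphi\in\Phi$.

*Step 3: conclusion.* On this event, let $f\in\mathcal C$ and $u=f-f_0$. Both $f$ and $f_0$ satisfy the constraints, so (11) gives $|P_n(u\varphi)|\le Cb^2$. By (12), $|P(u\varphi)|\le Cb^2$ for all $\varphi\in\Phi$.

Choose $g,g'\in\mathcal G$ within $\alpha$ of $f$ and $f_0$ respectively. Put $v=g-g'$, so that $\|u-v\|_*\le2\alpha$. Applying (10) with $\varphi=\varphi_{v,j}$ gives, for every $j$,
$$\frac1\kappa P(M_jv)\le K|P(u\varphi)|+2\kappa\alpha+\frac{2\kappa}K\le C(\alpha+b).$$
Thus $\|u\|_*\le C(\alpha+b)$. The first inequality of Lemma 3.4 finishes the proof. ∎

**Proof of Lemma 3.8.** (i) We use Maurey's sampling argument (Pisier, 1981) layer by layer, as in Bartlett, Foster and Telgarsky (2017). Here it is run in a Hilbert norm that controls all coordinate lines at once, which avoids a logarithmic loss.

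Call a matrix *elementary* if it is zero or has a single nonzero entry equal to $\pm1$. Let $\mathcal G$ consist of the networks with all hidden widths $m$ in which each weight matrix is an average of $m$ elementary matrices. Then $\mathcal G\subset\mathcal B_1$ and
$$\log|\mathcal G|\le Lm\log\big(2m\max\{d,m\}+1\big)\le3Lm\ell .$$

Let $f=f_\Theta$ with all $\|\theta_l\|_{1,1}\le1$. Draw an elementary matrix by picking each entry of $\theta_l$ with probability equal to its absolute value and keeping its sign. With the remaining probability, take the zero matrix. Let $\tilde\theta_l$ be the average of $m$ independent draws, so that $\mathbb E\tilde\theta_l=\theta_l$, and let $g$ be the resulting network. In each hidden layer at most $m$ units have a nonzero incoming weight. The others output zero and can be deleted, so $g\in\mathcal G$.

Let $h_l(x)$ be the activations of $f$ in layer $l$, with $h_0(x)=x$, and put $e_l=(\tilde\theta_l-\theta_l)h_{l-1}$. Since $\|\tilde\theta_l\|_{1,1}\le1$ and $\sigma$ is 1-Lipschitz, induction over the layers gives
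$$|g(x)-f(x)|\le\sum_{l=1}^L\|e_l(x)\|_2\qquad\text{for all }x\in\mathcal X .$$
For vector-valued Lipschitz $e$, define the Hilbert seminorm
$$N(e)^2=P\Big[\|e(x)\|_2^2+\sum_{j=1}^d\int_0^1\big\|\partial_te(x[j,t])\big\|_2^2\,dt\Big].$$
For each $j$,
$$\max_t\|e(x[j,t])\|_2\le\|e(x)\|_2+\Big(\int_0^1\|\partial_te(x[j,t])\|_2^2\,dt\Big)^{1/2}.$$
Consequently $\|g-f\|_*\le\sqrt2\sum_lN(e_l)$.

Each coordinate of $h_{l-1}$ is bounded by 1. By Lemma 3.3, its Lipschitz constants in the $d$ input variables sum to at most 1. So any elementary matrix $E$ has $N(Eh_{l-1})^2\le2$, and independence gives $\mathbb EN(e_l)^2\le2/m$. Therefore $\mathbb E\|g-f\|_*\le2L/\sqrt m$, and some realization achieves this bound.

(ii) If $f$ depends on at most $s$ variables, the other columns of $\theta_1$ can be set to zero without changing $f$. At most $Q=sw+Lw^2$ weights remain. Normalize all layers to have norm at most 1, and round the weights toward zero to multiples of $1/(nQ)$. This keeps the norm bounds and changes $f$ by at most $1/n$ uniformly. There are at most $d^s(3nQ)^Q$ possible outcomes.

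(iii) Suppose that $\mathcal B_2$ shatters $k$ points with margin $\gamma$. Then the expected supremum of the randomly signed sum over these points is at least $k\gamma$. By Lemma 3.1, the fat-shattering dimension at scale $\gamma$ is thus at most $C\Gamma^2/\gamma^2$.

By Theorem 12.8 of Anthony and Bartlett (1999), a class bounded by 2 with fat-shattering dimension $D$ at scale $\delta/8$ has, on any $N$ points, a $\delta$-cover in the maximum norm of log-size at most $C(D+1)\log^2(4N/\delta)$. The cover can be taken from the class itself.

The *grid* of $x$ is the set of points $x[j,k/n]$ with $j\le d$ and $0\le k\le n$. On the union of any $2n$ grids, both $\mathcal B_1$ and $\mathcal B_2$ therefore have $\delta$-covers of log-size at most $H$. Let $\mathcal G$ be such a cover of $\mathcal B_1$ on the grids of the further inputs $x_1',\dots,x_n'$.

Let $Mu(x)$ be the maximum of $|u|$ on the grid of $x$, and put $p=C'H/n$ with $C'$ large. Let $A$ be the event that some $u\in\mathcal B_2$ satisfies
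$$\max_iMu(x_i')\le\delta\qquad\text{and}\qquad P\{Mu>3\delta\}>p .$$
We bound $\mathbb P(A)$ by the double sample argument of Bartlett (1998). Given such a $u$, an independent second sample of size $n$ contains at least $np/2$ points with $Mu>3\delta$, with probability at least $1/2$. In that case, some member $\bar u$ of a $\delta$-cover of $\mathcal B_2$ on the $2n$ grids has $M\bar u\le2\delta$ on the whole first sample, and $M\bar u>2\delta$ on at least $np/2$ points of the second.

Exchange the $i$-th points of the two samples independently with probability $1/2$. For fixed $\bar u$, the pattern just described then has probability at most $2^{-np/2}$. Hence $\mathbb P(A)\le2e^H2^{-np/2}\le1/n$.

Outside $A$, each $f\in\mathcal B_1$ has some $g\in\mathcal G$ with $P\{M(f-g)>3\delta\}\le p$. Since $f-g$ is bounded by 2 and is 2-Lipschitz in each coordinate, $\|f-g\|_*\le3\delta+2p+1/n$. ∎

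**Proof of Theorem 3.9.** If $\delta_n\ge1$ the error bound is trivial and any of the nets may be used. So assume $\delta_n<1$.

In case (i), take $m=\lceil L^2/\delta_n^2\rceil$. Then $m\le\lceil n^{2/3}\rceil\le n$, $\alpha\le2\delta_n$ and $\Lambda\le CLm\ell\le Cn\delta_n^3$.

In case (ii), $\alpha=1/n$ and $\Lambda\le Cs\ell=Cn\delta_n^3$.

In case (iii), take $\delta=\delta_n$. Then $H$ and $\Lambda$ are at most $Cn\delta_n^3$, and $\alpha\le C\delta_n$ with probability at least $1-1/n$.

Lemma 3.7 now gives the first claim; in case (iii) it is applied conditionally on the further inputs.

In case (i) the good event has probability at least $1-1/n$. On it $f_0\in\mathcal C$, so $\|y-\tilde f\|_n\le\|y-f_0\|_n$, and Lemma 3.2 bounds the prediction error. Off it the gradient error is at most 4, which gives the bound in expectation. ∎

**Proof of Theorem 3.10.** Let $m=\min\{s-2,\lfloor\tau^{-2/5}\rfloor\}$, so that $1\le m\le n^{2/5}\le d^{4/5}$. Take $m$ disjoint blocks in $\{3,\dots,d\}$, each of size $q=\lfloor(d-2)/m\rfloor\ge d^{1/6}$.

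A *selection* $S$ consists of one index from each block. Call two selections *far* if they differ in more than $m/2$ blocks. At most $2^mq^{m/2}$ of the $q^m$ selections are not far from a given one. A greedy choice therefore gives a family $\mathcal S$ of pairwise far selections with
$$\log|\mathcal S|\ge m\log(\sqrt q/2)\ge\frac{m\log d}{24}.$$

Let $h=\eta(m\tau)^{1/3}$, with a constant $\eta\le1/14$ to be chosen. Since $m\le\tau^{-2/5}$, we have $h\le\eta/\sqrt m$. Define
$$\bar x_S=\frac1m\sum_{j\in S}x^{(j)},\qquad f_S(x)=\frac1{28}\,\sigma\big(hx^{(2)}-|x^{(1)}-\bar x_S|\big).$$
Formula (4) with $z=x^{(1)}-\bar x_S$ has norm product $(6+2h)\cdot4\le28$. So $f_S\in\mathcal F_{r,s}$ for every $L\ge2$.

*Separation.* For far $S,S'$, let $D=\bar x_S-\bar x_{S'}$. It is $1/m$ times a sum of at least $m$ independent centered uniform variables. Hence $\mathbb ED^2\ge1/(12m)$ and $\mathbb ED^4\le3(\mathbb ED^2)^2$. The Paley–Zygmund inequality gives
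$$\mathbb P(|D|\ge2h)\ge\mathbb P(D^2\ge\tfrac14\mathbb ED^2)\ge\tfrac3{16}.$$
When $|D|\ge2h$, the functions $f_S$ and $f_{S'}$ are positive on disjoint intervals of $x^{(1)}$. Each interval has length at least $hx^{(2)}$ within $[0,1]$, and on it the slope has absolute value $1/28$ almost everywhere. Since $x^{(2)}$ is independent of $D$,
$$\|\partial_1f_S-\partial_1f_{S'}\|_{L^2}^2\ge\frac{3h}{16\cdot28^2}.$$

*Information.* We have $\|f_S\|_{L^2}^2\le2h^3/28^2$. The Kullback–Leibler divergence between the laws of the data under $f_S$ and $f_{S'}$ is therefore
$$\frac n{2\varsigma^2}\|f_S-f_{S'}\|_{L^2}^2\le\frac{nh^3}{\varsigma^2}=\frac{\eta^3m\log d}{\varsigma^2}.$$
Choose $\eta$ so that this is at most $\frac14\log|\mathcal S|$. By Fano's inequality, every estimator of $S\in\mathcal S$ errs with probability at least $1/2$ for some $S$. Decoding $\hat G$ to the nearest $\nabla f_S$ shows that its maximal risk is at least $ch$. The theorem follows because $m\ge\min\{s/3,\tau^{-2/5}/2\}$. ∎

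## Appendix D: Proof of Section 3.4

**Proof of Theorem 3.12.** (i) Work on the event of Theorem 3.9(i). Since $f_0\in\mathcal C$, no irrelevant variable is selected. If $j\notin\hat S$, some $f\in\mathcal C$ has $\partial_jf=0$. Then $\|\partial_jf_0\|_{L^2}^2\le\|\nabla f-\nabla f_0\|_{L^2}^2\le C\delta_n$.

(ii) Constants may now depend on $L$ and $\eta$. We replace the ridge by an oscillating profile, which nearly cancels when averaged over the hidden selection. Put
$$k=\lfloor1/\eta\rfloor+2,\qquad m=\lfloor n^{2/5}\rfloor,\qquad h=n^{-1/5-\eta/2},$$
and use blocks and selections as in the proof of Theorem 3.10. For $a>0$, let
$$\psi_a(t)=\sum_{p=0}^k(-1)^p\binom kp\sigma(t-pa).$$
This function is supported on $[0,ka]$, is bounded by $Ca$, and has slope 1 on $(0,a)$. Its Fourier transform satisfies
$$|\hat\psi_a(\omega)|=|1-e^{-ia\omega}|^k/\omega^2\le a^k|\omega|^{k-2}.$$

Define
$$f_S(x)=\rho\,\psi_{hx^{(2)}}\big(x^{(1)}-\bar x_S/2\big),\qquad\rho=\frac1{2^{k+L}(k+1)} .$$
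Take $n$ so large that $kh\le1/2$. The support in $x^{(1)}$ then lies in $[0,1]$. The first layer has $k+1$ units and norm at most $2(k+1)$, and the second has norm $2^k$. If $L\ge3$, carrying the positive and negative parts through two parallel chains multiplies the norm product by $2^{L-1}$. Hence $f_S\in\mathcal F_r$. For large $n$,
$$\|\partial_1f_S\|_{L^2}^2\ge\rho^2h/2\ge n^{-1/5-\eta}.$$

Let $\mathbb P_0$ be the law of the data under $f_0=0$, and let $\bar{\mathbb P}$ be the uniform mixture of the laws under $f_S$ over all selections. It suffices to prove that $\chi^2(\bar{\mathbb P},\mathbb P_0)\to0$, because the total variation distance then tends to zero.

For independent uniform selections $S,S'$, the Gaussian likelihood ratio gives
$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E_{S,S'}\big(Pe^{f_Sf_{S'}/\varsigma^2}\big)^n\le\mathbb E_{S,S'}\exp\Big(\frac n{\varsigma^2}P(f_Sf_{S'})+Cnh^5\Big).\tag{13}$$
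Here we used $e^t\le1+t+t^2$ for $|t|\le1$, and $P(f_S^2f_{S'}^2)\le Ch^5$. Note that $nh^5\to0$.

*Pairs that are not far.* These have probability at most $2^mq^{-m/2}\le e^{-m}$. For all pairs, $n|P(f_Sf_{S'})|\le Cnh^3=o(m)$. Their contribution to (13) is therefore $o(1)$.

*Far pairs.* Let $D=\bar x_S-\bar x_{S'}$. The elementary bound $|\sin t|/|t|\le(1+t^2/3)^{-1/2}$ gives
$$|\mathbb Ee^{i\omega D/2}|\le\Big(1+\frac{\omega^2}{48m^2}\Big)^{-m/2}.$$
Apply Parseval's identity in $x^{(1)}$, and then average over $D$ and $x^{(2)}$, which are independent. This yields
$$|P(f_Sf_{S'})|\le Ch^{2k}\int_{\mathbb R}|\omega|^{2k-4}\Big(1+\frac{\omega^2}{48m^2}\Big)^{-m/2}d\omega\le Ch^{2k}m^{k-3/2}.$$
For the last step, substitute $\omega=\sqrt m\,t$ and use $(1+t^2/(48m))^{m/2}\ge(1+t^2/(192k))^{2k}$ for $m\ge4k$.

Finally, $h^{2k}m^k\le n^{-\eta k}=o(1/n)$. So the far pairs contribute at most $1+o(1)$ to (13), and $\chi^2(\bar{\mathbb P},\mathbb P_0)\to0$. ∎
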